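# Online Friends Partitioning in Random Order: The log² n Threshold for Near-Optimal Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents who arrive in uniformly random order and must be placed irrevocably in coalitions of size at most $\alpha$. Each pair has a symmetric weight, such as its probability of friendship, which is revealed once both agents are present. For weights in $[0,1]$ and known $n$, we give an online algorithm with expected welfare at least $(1-\varepsilon)\mathrm{OPT}-O(\varepsilon^{-8}n\log^2 n)$ on *every* network and for *every* $\alpha$. The order $\log^2 n$ is exact: a lower bound on the optimal average utility guarantees competitive ratio $1+o(1)$ if and only if that bound is $\omega(\log^2 n)$. For arbitrary non-negative weights and unknown $n$, we obtain ratio $O(\min\{\alpha,\log n\})$. We also prove a lower bound of $\Omega(\min\{\alpha,\log n/\log\log n\})$ for $\alpha\le\sqrt n$. Our algorithms are randomized, and we place no limit on their running time.

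## 1 Introduction

A summer school assigns students to project groups at its registration desk. Each group has a limited number of places, and a student must be given a group before the next one is served. The staff can estimate how well a newcomer will get along with those already registered, but know nothing about those still on their way. How much better could they have done by waiting for everyone?

Cohen and Agmon [8] model this situation as *online friends partitioning under uncertainty*. They propose a prediction-based greedy rule, MPCF, and study it on Chung-Lu-Vu graphs, where friendship probabilities have the product form $p_ip_j$. They aim for optimal welfare in a problem whose worst case is discouraging. Under adversarial arrivals, no deterministic algorithm beats ratio $\alpha-1$, even when friendships are certain [11].

In this paper, we determine when near-optimal welfare is attainable *without a model of the network*. The weights are chosen by an adversary, and only the arrival order is random. We prove three results.

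1. For weights in $[0,1]$ and known $n$, an online algorithm obtains $(1-\varepsilon)\mathrm{OPT}-O(\varepsilon^{-8}n\log^2n)$ in expectation (Theorem 4). Thus, if the optimal partition gives the average agent $\omega(\log^2 n)$ friends, deciding immediately costs a vanishing fraction of the welfare.
2. This condition cannot be weakened. At any constant multiple of $\log^2n$, every algorithm loses a constant fraction on some unweighted graph, for a suitable $\alpha$. At $o(\log^2n)$, no constant ratio is possible (Theorem 7).
3. For arbitrary non-negative weights, ratio $O(\min\{\alpha,\log n\})$ is attainable without knowing $n$ (Theorem 13). For $\alpha\le\sqrt n$, every algorithm has ratio $\Omega(\min\{\alpha,\log n/\log\log n\})$ (Theorem 14). In that range the two bounds are within a factor $O(\log\log n)$.

When friendships are uncertain, our benchmark is a planner who knows all friendship probabilities in advance, but not their realizations. When they are certain, it is the usual offline optimum. The results concern information rather than computation, although the first also gives a polynomial-time reduction to the offline problem (Remark 1).

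## 2 Related Work

Our problem is welfare maximization in symmetric additively separable hedonic games [4] with bounded coalitions, which is already hard offline [18]. Flammini et al. [11] introduced the online problem and gave an $\alpha$-competitive algorithm for unweighted graphs. Under random arrival, the case $\alpha=2$ is secretary matching, whose optimal ratio is $12/5$ [10]. Huzhang et al. [15] obtain ratio $O(\alpha^2)$ in a related model with a fixed supply of rooms. Bullinger and Romen [7] obtain ratio $O(n)$ with signed weights and no size bound. We know of no earlier guarantee for our problem that is sublinear in $\alpha$ when $\alpha$ is small compared with $n$.

Our first algorithm belongs to the tradition of sampling methods for dense graphs [1]. Its interpolation between a sample solution and a greedy solution resembles that of Mathieu and Schudy [19]. Those methods allow an additive error of $\varepsilon n^2$, which exceeds our optimum whenever $\alpha<\varepsilon n$. To reduce the error, we describe a linear function by the mistakes of a multiplicative-weights learner, an idea used by T. Zhang [23] and by Hardt and Rothblum [13]. Running a single learner through all scales of utility gives the exact power of the logarithm.

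Our second algorithm draws on secretary problems with downward-closed constraints [2, 20, 21, 22]. From Rubinstein [20] we take the ideas of testing an arrival against a changing sample and of limiting overfitting by counting possible selections. From Rubinstein and Singla [21] we take the principle of handling large values first. Their theorems do not apply here, since agents are complements, each needs a coalition label, and coalitions compete for members.

Our logarithmic lower bound adapts the Poisson-tail example of Babaioff et al. [2] to overlapping cliques. The $\log^2 n$ lower bound uses the abundance of subspaces over a finite field. Conlon and Ferber [9] count such subspaces when studying cliques in random subsets of orthogonality graphs, and Błasiok et al. [3] use them for lower bounds on subsampled Hadamard matrices. For online-offline gaps in Erdős-Rényi graphs, see [12].

## 3 Online Partitioning in Random Order

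Let $N$ be a set of $n\ge2$ agents, with weights $w(u,v)=w(v,u)\ge0$ and $w(v,v)=0$. Given $\alpha\ge2$, a partition $\pi$ is *$\alpha$-bounded* if its coalitions have at most $\alpha$ members. Write $\pi(v)$ for the coalition of $v$. Her utility is $d_\pi(v)=\sum_{u\in\pi(v)}w(u,v)$, and the social welfare is $\mathcal{SW}(\pi)=\sum_v d_\pi(v)$. Let $\mathrm{OPT}$ be the maximum welfare of an $\alpha$-bounded partition.

Weights in $\{0,1\}$ describe an ordinary friendship graph. If friendships are never revealed and $w(u,v)$ is their probability, then $\mathcal{SW}$ is the expected welfare, under any correlations. The predictor of [8] is then $\varphi_v(C)=\sum_{u\in C}w(u,v)$.

Agents arrive in uniformly random order. Each reveals her weights to earlier agents, and must immediately join a coalition or open a new one. Let $\mathrm{ALG}$ denote an algorithm's expected welfare. The algorithm is *$r$-competitive* if $\mathrm{ALG}\ge\mathrm{OPT}/r$ on every instance.

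Unless stated otherwise, $n$ is known. By drawing $n$ uniform numbers from $[0,1)$ and handing them out in increasing order, an algorithm can give the agents independent uniform *arrival times*. It builds coalitions by assigning *labels* from $[n]=\{1,\dots,n\}$. Agents with the same label form a coalition, and unlabeled agents stay alone. Ties are broken by names that are independent of the arrival order. Independent random tags, on which we condition, provide such names.

We use two tools. The first is a standard union bound in expectation.

**Lemma 1.** *Let $(Z_\xi)$ be a countable family of random variables with $\mathbb E e^{Z_\xi}\le1$, and let $\sum_\xi e^{-\ell(\xi)}\le1$. Then every random index $\xi^*$ satisfies $\mathbb E Z_{\xi^*}\le\mathbb E\ell(\xi^*)$.*

*Proof.* By Jensen's inequality, $\exp\mathbb E[Z_{\xi^*}-\ell(\xi^*)]\le\mathbb E\sum_\xi e^{Z_\xi-\ell(\xi)}\le1$. □

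For lists over an alphabet of size $a$, we may take $\ell(\xi)=\ln2+|\xi|\ln(2a)$.

The second tool concerns linear objectives. Given values $g(v,c)\ge0$ and a capacity $b$, let $M(B,g)$ be the maximum total value of an assignment of some agents of $B$ to labels, with at most $b$ agents per label.

**Lemma 2.** *Suppose $|B|$ is known and the agents of $B$ arrive in random order, each revealing her values. There are polynomial-time online algorithms with expected value at least*

*(a) $M(B,g)/8$, by [17];*

*(b) $(1-O(b^{-1/2}))M(B,g)$, by [16, Theorem 3] with column sparsity one.*

## 4 Maximizing Social Welfare on General Networks

Random order alone does not make greedy choices good. If all predictions are positive, MPCF cuts the arrival sequence into consecutive blocks of size $\alpha$. On disjoint $\alpha$-cliques with tiny positive weights between them, it obtains about an $(\alpha-1)/(n-1)$ fraction of the optimum. Our algorithms instead use a sample to anticipate the agents who have yet to arrive.

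### 4.1 Near-Optimality When Agents Have Many Friends

In this subsection, all weights lie in $[0,1]$. A *fractional assignment* is a matrix $y\in[0,1]^{N\times[n]}$ with row sums at most one. For non-negative matrices $x,y$, put
$$g_y(v,c)=\sum_u w(u,v)y_{uc},\qquad Q(x,y)=\sum_{v,c}x_{vc}\,g_y(v,c).$$
The form $Q$ is symmetric and bilinear. The welfare of a $0/1$ assignment $x$ is $Q(x,x)$.

> **Algorithm 1: Sample Replacement**
>
> 1. Set $K=\lceil11/\varepsilon\rceil$ and $b=\lfloor\alpha/K\rfloor$. Divide time into $K+1$ equal intervals, with arrival sets $B_0,\dots,B_K$.
> 2. Leave the agents of $B_0$ alone. Compute a welfare-maximizing assignment $x^0$ of $B_0$ with at most $b$ agents per label.
> 3. For $k=1,\dots,K$, set $y^k=x^1+\dots+x^{k-1}+(K-k)x^0$. Label $B_k$ using Lemma 2(b), with values $g_{y^k}$ and capacity $b$. Call the resulting assignment $x^k$.

Each coalition receives at most $Kb\le\alpha$ agents. Initially, $K$ copies of the sample stand in for the real agents, and each batch replaces one copy. The difficulty is that $y^k$ depends on $B_0$, so a fresh batch may fit it worse than $B_0$ does. The next lemma bounds this effect.

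**Lemma 3.** *Let $k\ge1$ and $0<\delta\le1$. For every random fractional assignment $y$, which may depend arbitrarily on the batches,*
$$\mathbb E M(B_0,g_y)\le(1+\delta)^2\,\mathbb E M(B_k,g_y)+O(\delta^{-3}n\log^2n).$$

*Proof.* By duality for bipartite matching,
$$M(B,g_y)=\min_{\rho\ge0}\Big[b\sum_c\rho_c+\sum_{v\in B}\max_c\,(g_y(v,c)-\rho_c)_+\Big].$$
Take $\rho$ optimal for $B_k$, and define
$$D_\theta=\{v:\exists c,\ g_y(v,c)\ge\rho_c+\theta\},$$
$$D'_\theta=\{v:\exists c,\ g_y(v,c)\ge(1+\delta)(\rho_c+\theta)\}.$$
Using the prices $(1+\delta)\rho$ for $B_0$, and noting that $g_y\le n$, we get
$$M(B_0,g_y)-(1+\delta)^2M(B_k,g_y)\le(1+\delta)\int_0^n\Big(|D'_\theta\cap B_0|-(1+\delta)|D_\theta\cap B_k|\Big)d\theta.\tag{1}$$
The range $\theta<1$ contributes at most $2n$. For each $\theta\ge1$, we find a set between $D'_\theta$ and $D_\theta$ that has a short description.

*Approximating $y$.* Set $\eta=\delta/8$, and start with the matrix $z$ whose entries all equal $1/n$. Run stages $j=\lfloor\log_2n\rfloor,\dots,0$. In stage $j$, as long as some pair $(v,c)$ violates
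$$|g_y(v,c)-g_z(v,c)|\le2\eta\max\{g_z(v,c),2^j\},\tag{2}$$
multiply $z_{uc}$ by $e^{\sigma\eta w(u,v)}$ for every $u$. Here $\sigma$ is the sign of $g_y(v,c)-g_z(v,c)$.

The potential $\sum_{u,c}[y_{uc}\ln(y_{uc}/z_{uc})-y_{uc}+z_{uc}]$ is non-negative and is initially at most $n(1+\ln n)$. Since $e^{\sigma\eta w}-1\le\sigma\eta w+\eta^2w$ for $w\in[0,1]$, an update decreases it by at least
$$\eta|g_y(v,c)-g_z(v,c)|-\eta^2g_z(v,c)\ge\eta^22^j.$$
Let $T_j$ count the updates in stage $j$. Let $L_j=\sum_{i\ge j}T_i$ count all updates up to the end of that stage. Then
$$\sum_j2^jL_j\le2\sum_j2^jT_j\le2\eta^{-2}n(1+\ln n).\tag{3}$$

*Describing the sets.* For $\theta\in[2^j,2^{j+1})$, take $z$ at the end of stage $j$ and put
$$E_\theta=\{v:\exists c,\ g_z(v,c)\ge(1+4\eta)(\rho_c+\theta)\}.$$
We have $(1-2\eta)(1+4\eta)\ge1$ and $(1+2\eta)(1+4\eta)\le1+\delta$. Hence (2) gives $D'_\theta\subseteq E_\theta\subseteq D_\theta$.

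A label that has never been updated has $g_z\le1$, so it contributes nothing to $E_\theta$. Any other label $c$ contributes an upper level set of $g_z(\cdot,c)$, which is determined by its size. Thus $E_\theta$ is determined by a list of $L_j$ symbols, each consisting of an update $(v,c,\sigma)$ and the size for $c$. The alphabet has $2n^2(n+1)$ symbols, and the decoding does not depend on the batches.

*Comparing the batches.* For a fixed set $E$, put $s=\delta/3$ and
$$Z=s\big(|E\cap B_0|-(1+\delta)|E\cap B_k|\big).$$
Agents fall into batches independently, and $e^s+e^{-s(1+\delta)}\le2-s\delta+3s^2=2$. Therefore $\mathbb Ee^Z\le1$. By Lemma 1, the expected integrand in (1) is at most $O(\delta^{-1})(1+\mathbb EL_j\log n)$. Integrating and applying (3) proves the lemma. □

**Theorem 4. (Near-Optimal Welfare on Every Network)** *Let $n$ be known and let all weights lie in $[0,1]$. For every $\alpha\ge2$ and $\varepsilon\in(0,1)$, there is an online algorithm that, under random arrival, satisfies*
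$$\mathrm{ALG}\ge(1-\varepsilon)\mathrm{OPT}-O(\varepsilon^{-8}n\log^2n).$$

*Proof.* Put $\delta=K^{-2}$. Since $\mathrm{OPT}\le n\alpha$, we may assume that $\alpha$ exceeds a large constant times $K^5$. The algorithm of Lemma 2(b) is then $(1+\delta)$-competitive. We analyze Algorithm 1.

Let $s=\mathbb EQ(x^0,x^0)$. Restrict an optimal partition to $B_0$, and discard coalitions that still have more than $b$ members. Condition on two members of a coalition being in $B_0$. The number of its other members in $B_0$ has mean and variance at most $\alpha/(K+1)$. Also, $b-2-\alpha/(K+1)\ge\alpha/(3K^2)$. By Chebyshev's inequality, the coalition is discarded with probability at most $9K^3/\alpha\le1/K$. Hence
$$K^2s\ge\frac{K^2}{(K+1)^2}\Big(1-\frac1K\Big)\mathrm{OPT}\ge\Big(1-\frac3K\Big)\mathrm{OPT}.\tag{4}$$

Let $h^k=x^1+\dots+x^k+(K-k)x^0$ and $q_k=\mathbb EQ(h^k,h^k)$. Then $q_0=K^2s$ and $q_K=\mathrm{ALG}$. Since $h^k=y^k+x^k$ and $h^{k-1}=y^k+x^0$,
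$$q_k-q_{k-1}\ge2\mathbb EQ(x^k,y^k)-2\mathbb EQ(x^0,y^k)-s.$$
The matrix $y^k/K$ is a fractional assignment. Given $y^k$ and $B_k$, the order of $B_k$ is uniform. Lemmas 3 and 2(b) therefore give
$$\mathbb EQ(x^0,y^k)\le\mathbb EM(B_0,g_{y^k})\le(1+\delta)^3\,\mathbb EQ(x^k,y^k)+O(K^7n\log^2n).$$
Now $(1+\delta)^3\le1+7\delta$ and $2Q(x^k,y^k)\le Q(h^k,h^k)$, so
$$(1+7\delta)q_k\ge q_{k-1}-s-O(K^7n\log^2n).$$
Iterating, and using $(1+7\delta)^{-K}\ge1-7/K$, yields
$$\mathrm{ALG}\ge(1-8/K)K^2s-O(K^8n\log^2n).\tag{5}$$
Together, (4) and (5) prove the theorem. □

**Remark 1. (Computation and Noise)** Inequality (5) does not use the optimality of $x^0$. Thus any polynomial-time offline $r$-approximation for all size bounds gives a polynomial-time online algorithm with $\mathrm{ALG}\ge(1-\varepsilon)\mathrm{OPT}/r-O(\varepsilon^{-8}n\log^2n)$. The guarantee also tolerates noise. If the algorithm sees fixed predicted weights in $[0,1]$ that misstate the welfare of every $\alpha$-bounded partition by at most $\Delta$, it loses at most a further $2\Delta$.

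**Remark 2. (Adversarial Order)** Theorem 4 fails under adversarial order, even for randomized algorithms. Let $a=\lfloor\alpha/2\rfloor$, and let $n\ge\alpha^3$ be divisible by $2a$. First send $n/2$ mutual strangers, secretly divided into random groups of size $a$. Then, for each group, send $a$ agents whose friends are exactly that group. We have $\mathrm{OPT}\ge na$. A late agent gains at most one plus the number of pairs in her group that share a coalition, which is at most two in expectation. Hence the expected welfare is at most $2n$.

### 4.2 Necessity of the log² n Threshold

We now construct graphs with many cliques of size $\Theta(\log^2n)$ that no online algorithm can exploit. Fix a constant $\beta\ge1$ and a prime $q\ge5$. Throughout this subsection, $n$ is sufficiently large and $\ln^2n\le\alpha\le\beta\ln^2n$. Choose $t=q^m$ such that
$$\alpha/q^5<n/t\le\alpha/q^4.$$
Then $m=(1+o(1))\ln n/\ln q$.

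Equip $V=\mathbb F_q^{2m}$ with a non-degenerate alternating form, and note that $|V|=t^2$. Each agent receives an independent uniform vector in $V$. Two agents are friends if their vectors are orthogonal. The vectors remain independent and uniform when listed in arrival order.

**Lemma 5.** *On this random graph, every online algorithm has expected welfare at most $13n\alpha/q$, even if it sees the vectors as they arrive.*

*Proof.* Put $W(u,x)=\mathbf 1[u\perp x]-1/q$. Let $\mathcal P$ be the set of distributions on $V$ whose atoms are all at most $1/t$. For $\mu\in\mathcal P$, write $W(u,\mu)=\sum_x\mu(x)W(u,x)$.

For uniform $u$ and $x\ne0$, the variable $W(u,x)$ has mean zero and variance at most $1/q$. It depends on $x$ only through the line spanned by $x$, and distinct lines give pairwise independent variables. Applying Cauchy-Schwarz within each line, we get $\mathbb E_uW(u,\mu)^2\le\sum_x\mu(x)^2\le1/t$. Consequently,
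$$\mathbb P_u[W(u,\mu)\ge1/q]\le q^2/t.\tag{6}$$

Number the coalitions in order of creation, treating unopened ones as empty. For the analysis, each coalition $C$ carries a distribution $\mu_C\in\mathcal P$, initially uniform. When $u$ joins, multiply $\mu_C(x)$ by $e^{W(u,x)/q}$, normalize, and project onto $\mathcal P$ in relative entropy.

Fix $\mu^*\in\mathcal P$. The relative entropy $\mathrm{KL}(\mu^*\|\mu_C)$ starts at no more than $\ln t$. Multiplying and normalizing decreases it by at least $(W(u,\mu^*)-W(u,\mu_C))/q-1/q^2$. Projecting onto a convex set containing $\mu^*$ cannot increase it [14]. Writing $\mu_u$ for the distribution just before $u$ joined, we obtain
$$\sum_{u\in C}W(u,\mu^*)\le\sum_{u\in C}W(u,\mu_u)+\frac\alpha q+q\ln t.\tag{7}$$

Let $T_C=\{x\in V:\sum_{u\in C}W(u,x)>4\alpha/q\}$. An arrival $u$ *hits* the current coalition $C$ if $W(u,\mu_C)\ge1/q$, or if $u\in T_C$ and $|T_C|<t$. By (6), this has probability at most $2q^2/t$, given the past. The total number $h$ of hits on one coalition therefore satisfies $\mathbb E2^h\le e^{2\alpha/q^2}$. It follows that $\mathbb P[h>\alpha/q]\le e^{-\alpha/(4q)}$. With probability at least $1-1/n$, every coalition receives at most $\alpha/q$ hits. Assume this event.

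The right side of (7) is then always at most $3\alpha/q+q\ln t\le4\alpha/q$. This forces $|T_C|<t$ at all times, since otherwise the uniform distribution on $T_C$ would contradict (7). An agent who joins $C$ without hitting it is therefore outside $T_C$, and finds at most $5\alpha/q$ friends there. The hits add at most $|C|\alpha/q$ edges to the final coalition $C$. So $C$ contains at most $6|C|\alpha/q$ edges, and the welfare is at most $12n\alpha/q$. The exceptional event adds at most $\alpha$ to the expectation. □

**Lemma 6.** *With $d=\lfloor m^2/100\rfloor$, the same random graph satisfies $\mathbb E\,\mathrm{OPT}\ge n(d-1)/80$.*

*Proof.* Note that $d\le\alpha$. A *Lagrangian* is an $m$-dimensional subspace of mutually orthogonal vectors. There are $\prod_{i=1}^m(q^i+1)$ Lagrangians. Of these, $\prod_{i=1}^{m-j}(q^i+1)$ contain a given $j$-dimensional subspace of mutually orthogonal vectors. An $m$-dimensional space has at most $4q^{j(m-j)}$ subspaces of dimension $j$. Thus two independent uniform Lagrangians satisfy
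$$\mathbb P[\dim(\Lambda\cap\Lambda')=j]\le4q^{j(m-j)}\prod_{i=m-j+1}^mq^{-i}=4q^{-j(j+1)/2}.\tag{8}$$

For a set $I$ of $d$ agents, define
$$f_I=t^d\,\mathbb P_\Lambda[\text{all vectors of }I\text{ lie in }\Lambda].$$
If $f_I>0$, then $I$ is a clique. Averaging over the agents' vectors gives $\mathbb Ef_I=1$ and $\mathbb E[f_If_{I'}]=\mathbb E|\Lambda\cap\Lambda'|^{|I\cap I'|}$.

Let $\lambda_v$ be the average of $f_I$ over the sets containing $v$, so $\mathbb E\lambda_v=1$. Let $s$ count the agents other than $v$ common to two independent uniform such sets. For $z\ge1$, expanding $(1+(z-1))^s$ over subsets of the intersection gives $\mathbb Ez^s\le(1+zd/n)^d$. By (8),
$$\mathbb E\lambda_v^2\le\sum_{j=0}^m4q^{-j(j-1)/2}(1+q^jd/n)^d.$$
For $j\le m/2$, the last factor is $1+o(1)$, and these terms total at most $9$. For $j>m/2$, we have $q^jd/n\le q^5$, so each term is at most $4q^{6d-m^2/10}\le4q^{-m^2/25}$. Hence $\mathbb E\lambda_v^2\le10$.

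Given the graph, select each $I$ an independent Poisson number of times, with mean $f_I/(40\binom{n-1}{d-1})$. The number $P_v$ of selections containing $v$ is Poisson with mean $\lambda_v/40$. Remove every agent with $P_v\ge2$ from the selected cliques. The remaining cliques are disjoint.

Before removal, the selections contain $(d-1)\sum_vP_v$ ordered pairs. The removals destroy at most $2(d-1)\sum_vP_v(P_v-1)$ of them. The expected remaining welfare is at least
$$n(d-1)\Big(\frac1{40}-\frac{20}{40^2}\Big)=\frac{n(d-1)}{80}.\qquad\square$$

Let $\mathcal R_n(D)$ be the best competitive ratio under random arrival on instances with $n$ agents, weights in $[0,1]$, any size bound, and $\mathrm{OPT}\ge nD$. Here $n$ is known, and $\mathcal R_n(D)=1$ if there is no such instance.

**Theorem 7. (The Threshold for Near-Optimality)** *For any positive sequence $D_n$:*

1. *$\mathcal R_n(D_n)\to1$ if and only if $D_n/\log^2n\to\infty$.*
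2. *If $D_n/\log^2n\to0$, then $\mathcal R_n(D_n)\to\infty$.*

*Both impossibility statements hold already for unweighted graphs.*

*Proof.* Sufficiency in part 1 follows from Theorem 4 by letting $\varepsilon$ tend to zero slowly.

For the lower bounds, fix $\beta,r\ge1$. Lemma 6 gives $\mathbb E\,\mathrm{OPT}=\Omega(n\ln^2n/\ln^2q)$, with an absolute implied constant. Lemma 5 gives $\mathbb E\,\mathrm{ALG}\le13\beta n\ln^2n/q$. Choose $q$ large and average over the graph. We obtain $c=c(\beta,r)>0$ such that, for large $n$ and $\alpha\in[\ln^2n,\beta\ln^2n]$, every algorithm has an unweighted instance with
$$\mathrm{OPT}\ge r\cdot\mathrm{ALG}+c\,n\ln^2n.\tag{9}$$
Since $r$ is arbitrary, part 2 follows.

Finally, suppose that $D_n\le\beta\ln^2n$ for infinitely many $n$, where $\beta\ge1$. Take $\alpha=\lceil4\beta\ln^2n\rceil$. Consider the disjoint union of a clique on $\lceil n/2\rceil$ agents and a graph on the remaining agents. For large $n$, the clique alone ensures $\mathrm{OPT}\ge nD_n$.

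An algorithm for such unions gives an algorithm for the second graph, by simulating the clique agents and their positions in the order. Both the welfare and the optimum add over the two parts. By (9), with parameters $5\beta$ and $r=1$, some union has $\mathrm{OPT}-\mathrm{ALG}=\Omega_\beta(n\ln^2n)$. As $\mathrm{OPT}\le n\alpha$, the ratio stays bounded away from one. □

### 4.3 A Logarithmic Ratio for All Instances

We now allow arbitrary non-negative weights. For an $\alpha$-bounded partition $\pi$, let
$$\Psi(\pi)=\sum_y\max_{u\in\pi(y)}w(u,y).$$
Then $\mathcal{SW}(\pi)\le\alpha\Psi(\pi)$, and $d_\pi(v)\le\Psi(\pi)$ for every $v$.

The *star algorithm* opens a coalition for each agent arriving before time $1/2$. It assigns later agents by Lemma 2(a), with capacity $\alpha-1$ and value equal to the weight to the founder.

**Lemma 8.** *The star algorithm has expected welfare at least $\Psi(\pi)/16$ for every $\alpha$-bounded $\pi$.*

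*Proof.* Assign each late agent to her best partner in $\pi$, provided that partner is early. This is feasible and has expected value $\Psi(\pi)/4$. Lemma 2(a) loses a factor of eight, and welfare counts each pair twice. □

It remains to handle small $\Psi$. Set $J=\lceil\log_2n\rceil$ and $L=CJ$, where $C\ge200$ is a sufficiently large absolute constant. The constants in our $O(\cdot)$ bounds do not depend on $C$ until it is fixed in Lemma 12. For now, there is a known number of agents, at most $n$, and the algorithm is given $\Gamma>0$ such that some $\alpha$-bounded $\pi$ satisfies
$$\Gamma/8\le\mathcal{SW}(\pi)\le8\Gamma,\qquad\Psi(\pi)\le\Gamma/(200L).\tag{10}$$

Each coalition will receive at most $b=\lfloor\alpha/2\rfloor$ *seeds*, and later at most $b$ *followers*. We choose seeds by consulting a plan in which sample agents fill the vacant places.

**Time and samples.** Let $F,S,T,F'$ be the agents arriving in the four quarters of $[0,1)$. The sets $F$ and $S$ supply sample followers and sample seeds. The sets $T$ and $F'$ supply real seeds and real followers. Rescale the third quarter to a clock $\tau\in[0,J]$, and call $[i-1,i]$ *phase $i$*.

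Each agent of $S$ independently draws an interval. Its left endpoint is $0$ with probability $1/2$, and is otherwise uniform in $(0,1)$. Its length is exponential with mean one. For $\tau\in[0,1]$, the *pool* $R(\tau)$ consists of the agents whose intervals contain $\tau$. In subsequent phases, we replay this process alternately backward and forward.

The intersection of such an interval with $[0,1]$ has a law invariant under reflection. Indeed, it has density $\frac12e^{-\text{length}}$ whether it touches neither endpoint, only $0$, or only $1$. Thus the pool process has the same law in every phase, read in either direction. In particular, its members leave at rate one.

**Plans.** Put $\gamma_i=2^{-i}\Gamma/L$ for $i\in[J]$. A *seed* is a triple $(u,c,i)$ of an agent, a label and a level. For a set $A$ of seeds, write
$$A(y,c,j)=\sum_{(u,c,i)\in A:\ i\le j}w(u,y).$$
A *budget* is a vector $k\in\mathbb Z_{\ge0}^J$ with $\sum_ik_i\le17J$. There are at most $2^{18J}$ budgets. Given a budget, a set $A$ of accepted seeds and a pool $R$, a *plan* consists of the following.

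- **Followers.** A set $Y\subseteq F$ with labels $c(y)$ and levels $j(y)$, with at most $b$ agents per label. The *target* of $y$ is $\kappa_y=\gamma_{j(y)}/L$. Her *deficit* is $r_y=(\kappa_y-A(y,c(y),j(y)))_+$.
- **Sample seeds.** A set $X$ of seeds on distinct agents of $R$. The set $A\cup X$ has at most $b$ seeds per label, and $X$ has at most $k_i\Gamma/(J\gamma_i)$ seeds of level $i$.
- **Contributions.** Numbers $x_{oy}\ge0$ for $o=(u,c,i)\in X$ and $y\in Y$. They vanish unless $c(y)=c$ and $i\le j(y)$, and they satisfy
$$x_{oy}\le\min\{w(u,y),r_y\},\qquad\sum_ox_{oy}\le Lr_y,\qquad\sum_yx_{oy}\le\gamma_i.$$

At time $\tau$, a sample seed of level $i$ has price $p_i(\tau)=\gamma_i(10^{-5}+(\tau-i+1)_+)$. The *value* of a plan is
$$2L\sum_{y\in Y}(\kappa_y-r_y)+\sum_{o=(u,c,i)\in X}\Big(\sum_yx_{oy}-p_i(\tau)\Big).$$
Let $H(A,R,\tau)$ be the maximum value. We select *the optimal plan* by a fixed tie-breaking rule on names.

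> **Algorithm 2: Seeds and Followers**
>
> 1. Leave $F\cup S$ alone and draw the pool process. Choose a budget maximizing $H(\emptyset,R(0),0)$. Set $A=\emptyset$.
> 2. When $v\in T$ arrives at time $\tau$ of phase $i$, compute the optimal plan for $(A,R(\tau)\cup\{v\},\tau)$. If it contains a seed $(v,c,i)$, give $v$ label $c$ and add that seed to $A$. Otherwise, leave $v$ alone.
> 3. Label $F'$ using Lemma 2(a), with capacity $b$ and values $g_A(y,c)=\max_j\min\{\gamma_j/L,\,A(y,c,j)\}$.

The output is $\alpha$-bounded. We first record how the value of the plan changes.

**Lemma 9.** *The following hold during phase $i$.*

1. *For $v\in R$, let $\Delta_v=H(A,R,\tau)-H(A,R\setminus\{v\},\tau)$. Then $0\le\Delta_v\le\gamma_i$ and $\sum_v\Delta_v^2\le V_i$, where $V_i=\sum_{j\ge i}k_j\gamma_j\Gamma/J$.*
2. *For fixed $A$ and $R$, we have $\partial_\tau H=-\gamma_i a(\tau)$ almost everywhere, where $a(\tau)$ counts the level-$i$ sample seeds of the optimal plan.*
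3. *Accepting a seed increases $H(A,R(\tau),\tau)$ by at least $10^{-5}(L-1)\gamma_i$.*

*Proof.* Every sample seed of an optimal plan contributes at least its price, since it could otherwise be deleted. In particular, none has level less than $i$.

Deleting a sample seed of level $j$ costs at most $\gamma_j$, and deleting an unused pool member costs nothing. Together with the budget, this gives part 1. On the phase, $H$ is a maximum of finitely many affine functions of $\tau$. Wherever it is differentiable, its slope is that of any optimal plan, which gives part 2.

For part 3, take the optimal plan for $R(\tau)\cup\{v\}$, whose value is at least $H(A,R(\tau),\tau)$. Move its seed $o=(v,c,i)$ from $X$ to $A$. Each deficit $r_y$ falls by some $\delta_y\ge x_{oy}$. If $r_y>0$, multiply the remaining contributions to $y$ by $(r_y-\delta_y)/r_y$. This restores feasibility at a cost of at most $L\delta_y$.

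The first term of the value rises by $2L\sum_y\delta_y$, and removing $o$ from $X$ costs at most $\sum_yx_{oy}$. The net gain is at least $(L-1)\sum_yx_{oy}\ge10^{-5}(L-1)\gamma_i$. □

**Lemma 10.** *Under (10), the chosen budget satisfies $\mathbb EH(\emptyset,R(0),0)\ge10^{-4}\Gamma$.*

*Proof.* Discard agents with $d_\pi(v)\le\gamma_J/2$. Their pairs within $\pi$ have total weight at most $n\gamma_J\le\Gamma/200$. Give every other agent the level $i(v)$ for which $\gamma_{i(v)}/2<d_\pi(v)\le\gamma_{i(v)}$. This is possible because $d_\pi(v)\le\Psi(\pi)\le\gamma_1$. Note that $\sum_v\gamma_{i(v)}\le16\Gamma$.

Orient each remaining pair within a coalition as $(u,y)$, with $i(u)\le i(y)$. Call it *light* if $w(u,y)\le\gamma_{i(y)}/L$. Each $y$ is the second agent of at most $L$ pairs that are not light. Those pairs therefore have total weight at most $L\Psi(\pi)\le\Gamma/200$. The light pairs weigh at least $\Gamma/16-\Gamma/100\ge\Gamma/20$.

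Give each coalition its own label, pad it to size $\alpha$ with dummies, and choose two disjoint $b$-subsets uniformly. Among the agents not discarded, use those in the first subset and in $R(0)$ as sample seeds. Use those in the second subset and in $F$ as followers. All of them keep their levels. A light pair $(u,y)$ becomes a seed-follower pair with probability
$$\frac{b^2}{\alpha(\alpha-1)}\cdot\frac18\cdot\frac14\ge\frac1{192}.$$
Let each such pair contribute $w(u,y)$. The constraints on contributions hold by the definitions of levels and light pairs.

If there are $n_i$ sample seeds of level $i$, then $k_i=\lceil Jn_i\gamma_i/\Gamma\rceil$ is a budget admitting this plan. The expected value is at least $\Gamma/3840-16\cdot10^{-5}\Gamma\ge10^{-4}\Gamma$. □

Let $m_i$ count the seeds accepted in phase $i$, and put $\mu=\sum_i\gamma_i\mathbb Em_i$. The *record of phase $i$* consists of the budget and the list of seeds accepted in phases $1,\dots,i$. In Lemma 1, we can assign it length $\ell_i=O(J)(1+m_1+\dots+m_i)$. Since the $\gamma_i$ decrease geometrically,
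$$\sum_i\gamma_i\mathbb E\ell_i=O(J)(\mu+\Gamma/L).\tag{11}$$

**Lemma 11.** *Under (10), the final set $A$ of seeds satisfies*
$$2L\,\mathbb EM(F,g_A)\ge3\cdot10^{-5}\Gamma+10^{-5}(L-1)\mu-O(J)(\mu+\Gamma/L).$$

*Proof.* At time $J$, every sample seed is priced out, so $H=2L\,M(F,g_A)$. Lemmas 10 and 9(3) bound the initial value and the gains from acceptances. We must bound the losses from the moving pool and the rising prices.

We use the exponential supermartingale for counting processes [6]. Suppose finitely many kinds of events occur at distinct times, with bounded predictable rates $\lambda_e(\tau)$. For bounded predictable functions $f_e$,
$$\mathbb E\exp\Big(\sum_{\text{events }(e,\tau)}f_e(\tau)-\int\sum_e\lambda_e(\tau)\big(\exp f_e(\tau)-1\big)d\tau\Big)\le1.\tag{12}$$

The accepted seeds depend on the pool process, so we apply (12) to fixed records. Fix a phase $i$ and a possible record $\xi$ of that phase. Condition on $F$ and on the arrival times of the agents named in $\xi$. If these agents do not arrive in the phases given by their levels, set $Z_\xi=0$. Otherwise, $\xi$ prescribes a deterministic budget and a deterministic path $A(\tau)$, which we use to compute all plans in the phase.

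We do not condition on the algorithm producing $\xi$. The other agents therefore remain independent, and (12) applies in either direction of time. It gives $\mathbb Ee^{Z_\xi}\le1$ for each variable $Z_\xi$ below. Lemma 1 then lets us substitute the actual record, for which the prescribed path is the actual one.

*The moving pool.* Let $H_i^+$ be the total increase of $H$ at entries to the pool during phase $i$, and let $H_i^-$ be its total decrease at exits. Put $I_i=\int_{i-1}^i\sum_{v\in R(\tau)}\Delta_v\,d\tau$ and $\theta_i=10^{-6}/\gamma_i$.

Apply (12) to exits, with $f_v=\theta_i\Delta_v$. Then reverse time, so that entries become exits, and apply it with $f_v=-\theta_i\Delta_v$. By Lemma 9(1) and the inequality $e^x-1\le x+x^2$ for $|x|\le1$, we may take
$$Z_\xi=\theta_i(H_i^--I_i)-\theta_i^2V_i\qquad\text{and}\qquad Z_\xi=\theta_i(I_i-H_i^+)-\theta_i^2V_i.$$
Applying Lemma 1 to both gives $\mathbb E[H_i^--H_i^+]\le2\theta_i\mathbb EV_i+2\mathbb E\ell_i/\theta_i$. Every budget satisfies $\sum_iV_i/\gamma_i\le34\Gamma$. By (11),
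$$\sum_i\mathbb E[H_i^--H_i^+]\le68\cdot10^{-6}\Gamma+O(J)(\mu+\Gamma/L).\tag{13}$$

*The rising prices.* By Lemma 9(2), the loss in phase $i$ is $\gamma_ia_i$, where $a_i=\int_{i-1}^ia(\tau)\,d\tau$. Call $v$ *wanted* at time $\tau$ if the optimal plan for $(A(\tau),R(\tau)\cup\{v\},\tau)$ uses her as a sample seed of level $i$. Let $b_i$ count the agents who are wanted when they enter the pool in phase $i$.

In reversed time, wanted members leave at total rate $a(\tau)$. Taking $f=-\ln2$ for these events gives
$$Z_\xi=a_i/2-b_i\ln2.\tag{14}$$

For the analysis, give each agent of $F'$ an independent uniform *mark* in phase $i$. Let $b_i'$ count those who are wanted at their marks. For any agent, entering the pool at time $\tau$ has unconditional density $1/8$, and being marked has density $1/4$. Consider an agent outside $F$ and $\xi$ who has so far in this phase been neither marked nor in the pool. She is marked at twice the rate at which she enters. Both rates are bounded, because she may also belong to $T$.

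Take $f=\ln2$ for wanted entries and $f=-\ln2$ for wanted marks. The integral in (12) vanishes, and we may take
$$Z_\xi=(b_i-b_i')\ln2.\tag{15}$$
Lemma 1, applied to (14) and (15), gives $\mathbb Ea_i\le2\mathbb Eb_i'+4\mathbb E\ell_i$.

Finally, return to the actual run. Fix an agent $v$ and the random data of all other agents. The state just before time $\tau$ is the same whether $v$ lies in $F'$ with mark $\tau$, or lies in $T$ and arrives at $\tau$. These alternatives have densities $1/4$ and $1/(4J)$. In the second, $v$ is accepted exactly when she is wanted. Hence $\mathbb Eb_i'=J\,\mathbb Em_i$.

By (11), the total expected loss from prices is $O(J)(\mu+\Gamma/L)$. Combining this with (13) proves the lemma. □

**Lemma 12.** *For a sufficiently large constant $C$, Algorithm 2 has expected welfare $\Omega(\Gamma/L)$ whenever (10) holds.*

*Proof.* For $\theta>0$, let $\nu_\theta(B)$ be the largest number of agents of $B$ that can be assigned to labels with $g_A\ge\theta$, subject to capacity $b$. Then
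$$M(B,g_A)\le\int_0^\infty\nu_\theta(B)\,d\theta\le2M(B,g_A).\tag{16}$$
The first inequality follows by integrating over the values of an optimal assignment. For the second, assign greedily in decreasing order of value. At every threshold the result is maximal, so it uses at least $\nu_\theta(B)/2$ agents.

Set $\gamma_{J+1}=0$. For $\theta\in(\gamma_{j+1}/L,\gamma_j/L]$, we have $g_A(y,c)\ge\theta$ exactly when $A(y,c,j)\ge\theta$. Thus the record of phase $j$ determines $\nu_\theta$. For $\theta>\gamma_1/L$, the function $\nu_\theta$ is zero.

For a fixed record, $\nu_\theta$ is the rank function of a transversal matroid. Removing an element lowers the rank by zero or one, and these decreases sum to at most the rank. The inequality for self-bounding functions [5, Theorem 6.12] therefore gives
$$\ln\mathbb Ee^{s\nu_\theta(F)}\le(e^s-1)\,\mathbb E\nu_\theta(F)\qquad\text{for all real }s.$$
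The set $F'$ has the same law as $F$. Since $e^{2/5}+e^{-4/5}<2$, Cauchy-Schwarz gives $\mathbb E\exp((\nu_\theta(F)-2\nu_\theta(F'))/5)\le1$. By Lemma 1 and (16),
$$\mathbb EM(F,g_A)\le4\,\mathbb EM(F',g_A)+\frac5L\sum_j\gamma_j\mathbb E\ell_j.$$
Lemma 11 and (11) now yield
$$8L\,\mathbb EM(F',g_A)\ge3\cdot10^{-5}\Gamma+10^{-5}(L-1)\mu-O(J)(\mu+\Gamma/L).$$
For $L=CJ$ and large $C$, the right side is at least $10^{-5}\Gamma$.

Given $A$ and $F'$, the order of $F'$ is uniform. Moreover, $g_A(y,c)$ is at most the weight from $y$ to the seeds labeled $c$. Lemma 2(a) completes the proof. □

**Theorem 13. (A Logarithmic Competitive Ratio)** *For arbitrary symmetric non-negative weights and random arrival, there is an $O(\min\{\alpha,\log n\})$-competitive randomized algorithm. It does not need to know $n$.*

*Proof.* First suppose that $n$ is known. With probability $1/2$, run the star algorithm. Otherwise, leave alone the set $P$ of agents arriving before time $1/2$, and let $\Gamma$ be the optimal welfare on $P$. If $\Gamma>0$, run Algorithm 2 on $N\setminus P$.

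Let $\pi^*$ be optimal. Lemma 8 always gives ratio $O(\alpha)$. It also gives ratio $O(L)$ if $\Psi(\pi^*)\ge\mathrm{OPT}/(1600L)$, so assume otherwise.

The welfare of $\pi^*$ restricted to $P$ has mean $\mathrm{OPT}/4$. Moving $v$ into or out of $P$ changes it by at most $2d_{\pi^*}(v)$. By the Efron-Stein inequality [5], its variance is at most $\sum_vd_{\pi^*}(v)^2\le\Psi(\pi^*)\mathrm{OPT}$. The same holds for $N\setminus P$. By Chebyshev's inequality, with probability at least $1/2$ both restrictions have welfare at least $\mathrm{OPT}/8$.

On this event, $\mathrm{OPT}/8\le\Gamma\le\mathrm{OPT}$, and the restriction to $N\setminus P$ satisfies (10). Lemma 12 gives ratio $O(L)=O(\log n)$.

If $n$ is unknown, run this algorithm separately on consecutive blocks of sizes $2,4,8,\dots$. The largest completed block has more than $n/4$ agents, and it is a uniformly random subset in uniformly random order. It contains each pair with probability at least $1/32$. Its expected optimum is therefore at least $\mathrm{OPT}/32$. □

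#### 4.3.1 An Almost Matching Lower Bound

The logarithm cannot be replaced by a constant, even in networks where friendship arises from shared interests.

**Theorem 14. (Lower Bound for Unweighted Graphs)** *For $2\le\alpha\le\sqrt n$, every randomized algorithm has competitive ratio $\Omega(\min\{\alpha,\log n/\log\log n\})$ under random arrival, even on unweighted graphs and with $n$ known.*

*Proof.* Let $n$ be large. There are $\lceil n^{5/4}\rceil$ interests, and each agent holds each interest independently with probability $1/n$. Two agents are friends if they share an interest. The algorithm may see an agent's interests when she arrives.

*The offline welfare.* Put $k=\min\{\alpha,\lfloor\ln n/(8\ln\ln n)\rfloor\}$. Examine the interests one at a time. Whenever the holders of an interest are exactly $k$ unused agents, make them a coalition. While at least half the agents are unused, the next interest succeeds with probability at least
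$$\binom{\lceil n/2\rceil}{k}n^{-k}(1-1/n)^{n-k}\ge(2k)^{-k}/e\ge n^{-1/8}/e.$$
There are at least $n^{5/4}$ trials, and fewer than $n$ successes are needed. So with probability $1-o(1)$ we cover half the agents, and $\mathbb E\,\mathrm{OPT}=\Omega(nk)$.

*The online welfare.* When $v$ joins a coalition $C$, count one *activation* for each interest of $v$ held by exactly one earlier member of $C$. Every edge inside a coalition is due to an interest activated in that coalition.

If $Z$ later arrivals hold an activated interest, the activation accounts for at most $\binom{Z+2}2$ edges. Given the past, $Z$ is binomial with mean at most one, so this bound has expectation at most $7/2$. The expected welfare is thus at most seven times the expected number of activations.

Except with probability $e^{-\Omega(n^{1/4})}$, every agent holds at most $2n^{1/4}$ interests. While this is so, each coalition holds at most $2n^{3/4}$ interests. A newcomer shares at least twenty of them with probability at most $(2n^{-1/4})^{20}$. A union bound over arrivals and coalitions shows that there are at most $20n$ activations, except with probability $O(n^{-3})$. There are always $O(n^{9/4})$ activations, so the expected welfare is $O(n)$.

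Averaging over the graph gives an instance with ratio $\Omega(k)$. □

## 5 Conclusions and Future Work

Under random arrival, near-optimal friends partitioning needs no model of the social network. For weights in $[0,1]$ and known $n$, an optimal average utility of $\omega(\log^2n)$ suffices, and no weaker bound on that quantity does. For arbitrary non-negative weights, ratio $O(\min\{\alpha,\log n\})$ is attainable even when $n$ is unknown.

Several questions remain. Theorems 13 and 14 match up to constants for $\alpha=O(\log n/\log\log n)$, but leave a factor of up to $O(\log\log n)$ for larger $\alpha\le\sqrt n$. We have not optimized the dependence on $\varepsilon$ in Theorem 4. We also do not know whether Theorem 13 admits an efficient reduction to offline approximation, as Theorem 4 does. Finally, it would be interesting to find the corresponding threshold for egalitarian welfare.

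## References

[1] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58(1), 1999.

[2] M. Babaioff, N. Immorlica, and R. Kleinberg. Matroids, secretary problems, and online mechanisms. In *SODA*, 2007.

[3] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. In *FOCS*, 2019.

[4] A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 38(2):201–230, 2002.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[7] M. Bullinger and R. Romen. Online coalition formation under random arrival or coalition dissolution. In *ESA*, pages 27:1–27:18, 2023.

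[8] S. Cohen and N. Agmon. Online friends partitioning under uncertainty. In *ECAI*, 2024. doi:10.3233/FAIA240882.

[9] D. Conlon and A. Ferber. Lower bounds for multicolor Ramsey numbers. *Advances in Mathematics*, 378, 2021.

[10] T. Ezra, M. Feldman, N. Gravin, and Z. G. Tang. General graphs are easier than bipartite graphs: Tight bounds for secretary matching. In *EC*, 2022.

[11] M. Flammini, G. Monaco, L. Moscardelli, M. Shalom, and S. Zaks. On the online coalition structure generation problem. *Journal of Artificial Intelligence Research*, 72:1215–1250, 2021.

[12] D. Gamarnik, E. C. Kızıldağ, and L. Warnke. Optimal hardness of online algorithms for large independent sets. arXiv:2504.11450, 2025.

[13] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[14] M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1, 2001.

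[15] G. Huzhang, X. Huang, S. Zhang, and X. Bei. Online roommate allocation problem. In *IJCAI*, pages 235–241, 2017.

[16] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. In *STOC*, 2014. arXiv:1311.2578.

[17] N. Korula and M. Pál. Algorithms for secretary problems on graphs and hypergraphs. In *ICALP*, 2009.

[18] C. Levinger, N. Hazon, S. Simola, and A. Azaria. Coalition formation with bounded coalition size. In *AAMAS*, pages 1119–1127, 2024.

[19] C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: Go greedy. In *SODA*, 2008.

[20] A. Rubinstein. Beyond matroids: Secretary problem and prophet inequality with general constraints. In *STOC*, 2016.

[21] A. Rubinstein and S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

[22] H. Zhang. Tight bounds for downward-closed prophet and secretary problems. arXiv:2611.16880, 2026.

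[23] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 2002.
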